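# Rejected Drafts as Lookahead: Nearly Tight Regret for Multi-Drafter Speculative Decoding with Position-Dependent Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding (SD) with several drafters must learn which drafter to use while it generates. MetaSD (Kim et al., 2026) learns from the drafter–target alignment at all $N$ drafted positions, and the leading term of its stationary regret bound gains a factor $N$. We determine how much can be gained when alignment changes at the token level, a case that work left open. We assume that alignments are independent, with laws that depend only on the drafter and the position and form at most $L$ stationary segments over $B$ tokens. For $K$ drafters and known $L\ge2$, the minimax regret in decoding rounds is, up to logarithmic factors,

$$\min\Big\{B,\ \sqrt{KLB},\ \frac{KB}{N}+\sqrt{\frac{KLB}{N}}\Big\}.$$

Long drafts therefore do not help when changes are rare. When changes are frequent, they save a factor of up to $\sqrt N$, because rejected positions preview tokens not yet generated. For fixed $K$ and $L\ge B/\sqrt N$, this saving is lost by every policy based on MetaSD's block divergence reward, and by every policy that instead evaluates all drafters on the verified text.

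## 1 Introduction

Large language models produce one token per forward pass, which makes long outputs slow. Speculative decoding lets a small drafter propose $N$ tokens that the target model checks in one pass (Leviathan et al., 2023; Chen et al., 2023). Since different drafters suit different text, recent methods select the drafter online (Hou et al., 2025; Liu et al., 2026; Kim et al., 2026).

MetaSD bases this selection on the block divergence (BD) reward, the average alignment over the drafted block. Under i.i.d. alignment, Kim et al. (2026, Theorem 2) bound the excess number of rounds by roughly $\sum_i 8\ln B/(N\Delta_i^2)$, where $\Delta_i$ is the alignment gap of drafter $i$. Their Appendix H.2 observes that the best drafter can change within a generation, and even within a round. It proposes discounted and sliding-window UCB for this case and asks whether they have optimal regret.

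We study that question in the position-dependent version of their model (Assumption 1). Our contributions are:

- **Limits of existing feedback.** With frequent changes, the BD reward obeys the same lower bound as the accepted length. Hence no tuning of the two proposed algorithms has the optimal dependence on $N$ (Section 2).
- **Minimax regret.** We prove a lower bound for all policies and match it, up to logarithmic factors, with polynomial-time policies that know $L$. The regret has three regimes, and in the middle one it does not grow with $L$ (Section 3).
- **A price for not knowing $L$.** For two drafters and $N=B$, no policy is nearly minimax for all $L$ at once (Section 3.3).

**Table 1.** Worst-case regret under Assumption 1, for fixed $K$ and $L\ge B/\sqrt N$. Tildes hide logarithmic factors.

| Feedback | Used by | Drafters run per round | Regret |
|---|---|---|---|
| Accepted length | BanditSpec | 1 | $\Omega(\sqrt{LB})$ |
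| BD reward | MetaSD | 1 | $\Omega(\sqrt{LB})$ |
| All drafters on verified text | HedgeSpec | $K$ | $\Omega(\sqrt{LB})$ |
| Alignment at each drafted position | This paper | 1 | $\tilde\Theta(\sqrt{LB/N})$ |

## 2 Problem statement

### 2.1 Motivation

Suppose the first token of a draft is rejected. The text advances by one token, but the target has scored $N$ positions, so $N-1$ measurements concern positions that still lie ahead. Under stationarity these are just more samples of one mean, and it is natural to average them. If alignment depends on the position, they forecast where the drafter will be good. Averaging blurs that forecast.

### 2.2 Problem formulation

Throughout, $K\ge2$, $B\ge3$ and $1\le N\le B$. The letters $c,C$ denote positive universal constants, and $H_n=\sum_{j=1}^n1/j$.

The *state* $s$ is the number of tokens generated so far. In a round at state $s<B$, the policy selects one drafter $i$, which drafts positions $s+1,\dots,\min(s+N,B)$. The *alignment* at a drafted position $l$ is $X_l=1-d_{TV}(p,q_i)$, where $p$ and $q_i$ are the target's and the drafter's next-token distributions there.

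Positions are *tested* from left to right until the first rejection. If $N_{acc}$ tokens are accepted, the next state is $s+N_{acc}+1$. The policy observes $N_{acc}$ and every drafted $X_l$, which are the numbers MetaSD computes before averaging. Decoding stops once the state is at least $B$.

**Assumption 1 (Position-dependent alignment).** There are distributions $\nu_{i,l}$ on $[0,1]$, with means $\alpha_{i,l}$, such that whenever drafter $i$ drafts position $l$, the alignment $X_l$ is a fresh independent draw from $\nu_{i,l}$. Given the alignments, each tested position is accepted independently with probability $X_l$.

When $\nu_{i,l}$ does not depend on $l$, this is the model used in the proofs of Kim et al. (2026). Random language models realize it. Let the target be deterministic, and at each context of length $l-1$ let drafter $i$ put an independent mass $X\sim\nu_{i,l}$ on the target's token. No context is used twice, so every draw is fresh.

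Let $\mathcal E_L$ be the set of instances for which $[B]$ splits into at most $L$ intervals, called *segments*, on each of which every $\nu_{i,l}$ is constant in $l$. The policy does not know the segments.

**Definition 1 (Stopping time regret).** Let $\tau(\pi)$ be the number of rounds used by policy $\pi$. Let $V(s)$ be the least expected number of remaining rounds from state $s$, over all policies that know $\nu$. Define

$$\mathrm{Reg}(\pi,\nu)=\mathbb E[\tau(\pi)]-V(0),\qquad \mathcal R_L(\pi)=\sup_{\nu\in\mathcal E_L}\mathrm{Reg}(\pi,\nu).$$

This is the objective of Kim et al. (2026). Its comparator may change drafters in every round.

### 2.3 Alignment feedback as lookahead

We compare the full alignment vector with three other kinds of feedback.

- *Prefix feedback* consists of $N_{acc}$ and the alignments at tested positions.
- *Prefill feedback* adds to prefix feedback one sample from every $\nu_{i,l}$, $i\in[K]$, once position $l$ has been generated.
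- *BD feedback* adds to prefix feedback the average of $X_l$ over the drafted block.

**Theorem 1 (Limits of existing feedback).** Under Assumption 1, let $2\le L\le B$.

(a) With prefix feedback, every policy has $\mathcal R_L\ge c\min\{B,\sqrt{KLB}\}$.

(b) With prefill feedback, every policy has $\mathcal R_L\ge c\sqrt{LB}$.

(c) With BD feedback and $L\ge B/\sqrt N$, every policy has $\mathcal R_L\ge c\min\{B,\sqrt{KLB}\}$.

The proof is in Appendix B.2. Part (c) allows arbitrary processing of past rewards, including attempts to deconvolve overlapping blocks. In its hard instances, one drafter is better than the others for a short stretch and then worse by the same amount. A block that covers both stretches reveals nothing about which drafter this is.

**Closest works.** BanditSpec (Hou et al., 2025) gives upper and lower bounds on stopping time regret from accepted lengths. HedgeSpec (Liu et al., 2026) obtains full information by prefilling the verified text into every drafter, which our prefill feedback models. Both compete with the best fixed drafter, whereas we compete with the optimal policy. Appendix A discusses further work.

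## 3 Method

This section presents PreviewSD, which stores each alignment under its position and plans over the resulting forecast.

### 3.1 Algorithm

Cut the positions into $M=\lceil B/N\rceil$ *windows* of length $N$, the last possibly shorter. A round at state $s$ belongs to the window containing $s+1$. Every round therefore samples its drafter at all remaining positions of its window. Fix a parameter $\lambda\ge1$ and put $\Lambda=\ln(2KB^4)$.

**Estimation.** We form optimistic estimates $e_{i,l}$ of the rejection rates $\varepsilon_{i,l}=1-\alpha_{i,l}$. Suppose the state is $u$, the window ends at $v$, and drafter $i$ has been used $k_i$ times in this window. If $k_i\le\lambda$, set $\theta_i=1$ and $e_{i,l}=0$ for $u<l\le v$.

Otherwise set $\theta_i=\lambda/k_i$. For $u<l\le v$ and $1\le h\le v-l+1$, let $\bar Y_h$ be the average of $1-X$ over the $k_ih$ samples that these rounds took at positions $l,\dots,l+h-1$. Define the intervals

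$$I_h=\Big\{x\in[0,1]:\ |\bar Y_h-x|\le\theta_ix+\frac{\Lambda}{\lambda h}\Big\}.$$

Let $\hat x$ be the smallest point of the last nonempty set in the sequence $I_1,\ I_1\cap I_2,\dots$, and put

$$e_{i,l}=\frac{1-\theta_i}{1+\theta_i}\,\hat x. \tag{1}$$

**Planning.** For a table $e$ with entries in $[0,1]$ and an endpoint $v$, define

$$F_i(v)=0,\qquad D(s)=\min_iF_i(s),\qquad F_i(l-1)=e_{i,l}\,(1+D(l))+(1-e_{i,l})\,F_i(l). \tag{2}$$

We write $D_e(s,v)$ for $D(s)$ when the table or endpoint matters. It is the least expected number of rejections in $(s,v]$ when the drafter can be changed only after a rejection.

> **Algorithm 1: PreviewSD$(\lambda)$.** In each round, at state $s$:
>
> 1. If this is the first round of a window, discard all samples and set every $k_i=0$.
> 2. If this is the first round of a window, or the previous round raised some $k_i$ to one of $1,2,4,\dots$, recompute (1) and (2) up to the window's end.
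> 3. Run one SD round with a drafter $i\in\arg\min_jF_j(s)$.
> 4. Store its alignments by position and increase $k_i$ by one.

Each recomputation takes $O(KN^2)$ arithmetic operations and no model calls.

### 3.2 Minimax regret

**Theorem 2 (Minimax regret).** Under Assumption 1, let $2\le L\le B$ and

$$\Psi=\min\Big\{B,\ \sqrt{KLB},\ \frac{KB}{N}+\sqrt{\frac{KLB}{N}}\Big\}.$$

Then

$$c\,\Psi\ \le\ \inf_\pi\mathcal R_L(\pi)\ \le\ C\,\Psi\,\ln(2N)\sqrt{\ln(KB)}.$$

The upper bound is attained by a polynomial-time policy that knows $K,N,L,B$.

The proof is in Appendices B.3–B.5. For $N\ge K$, the theorem gives three regimes.

| Number of segments | Order of $\Psi$ | Source of the regret |
|---|---|---|
| $2\le L\le KB/N^2$ | $\sqrt{KLB}$ | Delay in noticing a change |
| $KB/N^2\le L\le KB/N$ | $KB/N$ | Probing each drafter in each window |
| $KB/N\le L\le B$ | $\sqrt{KLB/N}$ | Noise in the forecast |

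In the first regime, probes of a drafter are more than $N$ tokens apart, so changes fall between previews. The policy we use there is EXP3.S. In the second regime the previews cover the whole text, and additional changes are seen before they occur. In the third, segments are so short that the forecast needs repeated sampling.

The first regime limits any extension of MetaSD's stationary bound. If $K\le B$ and $N\le\sqrt{KB}$, a single change point forces regret $c\sqrt{KB}$, with no gain from $N$. The instances that show this have constant gaps and noiseless alignments.

**Corollary 1.** Under Assumption 1, fix $K$ and let $\max\{2,B/\sqrt N\}\le L\le B$. The worst-case regret of every policy with BD feedback, and of every policy with prefill feedback, exceeds the minimax regret by a factor

$$\Omega\Big(\frac{\sqrt N}{\ln(2N)\sqrt{\ln B}}\Big).$$

*Proof.* In this range $\Psi=O(\sqrt{LB/N})$, while Theorem 1 gives $\Omega(\sqrt{LB})$. ∎

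This covers the discounted UCB, sliding-window UCB and EXP3 variants of MetaSD, under every choice of their parameters.

### 3.3 Extensions

**Arbitrary changes.** The class $\mathcal E_B$ places no restriction on the $\nu_{i,l}$. Theorem 2 still gives regret $\tilde O(B\sqrt{K/N})$, while all three kinds of feedback in Theorem 1 force regret $\Omega(B)$ for every $N$.

**Unknown number of segments.** In ordinary switching bandits, one algorithm is nearly minimax for all $L$ (Auer et al., 2019). With lookahead this can fail.

**Theorem 3.** Under Assumption 1, let $K=2$, $N=B$ and $3\le L\le\sqrt B$. Every policy satisfies

$$(1+\mathcal R_1(\pi))\,\mathcal R_L(\pi)\ge cL.$$

The proof is in Appendix B.6. In this setting, Proposition 1 (Appendix B.4) gives PreviewSD$(\lambda)$ the bounds $\mathcal R_1=\tilde O(\lambda)$ and $\mathcal R_L=\tilde O(L/\lambda)$ for $1\le\lambda\le\sqrt L$. The tradeoff is therefore tight up to logarithms. Polylogarithmic stationary regret forces $\mathcal R_L=\tilde\Omega(L)$, although the minimax value is $\tilde\Theta(\sqrt L)$.

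## 4 Discussion

**Variance reduction and lookahead.** The stationary analysis credits long blocks with reducing the variance of one reward. Under frequent changes, the benefit comes from the overlap between blocks: a position can be drafted up to $N$ times before it is generated.

**One drafter against full information.** Prefill feedback describes every drafter, but only at positions already passed. Corollary 1 shows that previews from one drafter per round can be polynomially more valuable in $N$.

## Limitations

Assumption 1 gives a position the same law before and after a rejection. The stationary MetaSD analysis makes the same idealization, and our upper bounds rely on it. In real models the law also depends on the drafted context, and we report no experiments.

The gains need $N$ to exceed $K$ by logarithmic factors, so they do not apply to the $N=K=5$ experiments of Kim et al. (2026). Definition 1 counts rounds and ignores drafting and cache costs. Theorem 2 leaves a logarithmic gap, and we do not determine the best regret with BD feedback for all $L<B/\sqrt N$.

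## References

- E. Anand, M. R. Parwani, X. Cao (2026). Adaptive multi-token prediction: How far should we go? arXiv:2610.28619.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- P. Auer, P. Gajane, R. Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- C. Chen et al. (2023). Accelerating large language model decoding with speculative sampling. arXiv:2302.01318.
- A. Garivier, E. Moulines (2011). On upper-confidence bound policies for switching bandit problems. *ALT*.
- A. Goldenshluger, A. Nemirovski (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*
- Y. Hou et al. (2025). BanditSpec: Adaptive speculative decoding via bandit algorithms. *ICML*. arXiv:2505.15141.
- T. Jaksch, R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*.
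- T. Kim, H. Jung, S.-Y. Yun (2026). Multi-drafter speculative decoding with alignment feedback. arXiv:2604.05417.
- O. Lepski (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Y. Leviathan, M. Kalman, Y. Matias (2023). Fast inference from transformers via speculative decoding. *ICML*.
- H. Liu, J. Huang, Z. Jia, Y. Park, Y.-X. Wang (2026). Not-a-Bandit: Provably no-regret drafter selection in speculative decoding for LLMs. *ICLR*. arXiv:2510.20064.
- Y.-Y. Qian et al. (2026). When drafts evolve: Speculative decoding meets online learning. arXiv:2603.12617.
- Y. Song, A. Russo, A. Pacchiano (2026). Future information-directed sampling for Bayesian nonstationary bandits. arXiv:2609.33981.

## Appendix A. Related work

**Speculative decoding.** Qian et al. (2026) relate speedup to the dynamic regret of a drafter trained online. Anand et al. (2026) use feedback from all drafted positions, including those after a rejection, to fit a predictor that selects the draft length. They also show that unweighted alignments can be biased when they depend on the drafted context, a case Assumption 1 excludes. We know of no earlier minimax analysis of drafter selection under token-level changes.

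**Non-stationary bandits.** EXP3.S has regret $\tilde O(\sqrt{KLT})$ over $T$ rounds against comparators with $L$ segments (Auer et al., 2002). Appendix B.5 adapts its analysis. Appendix B.3 extends the hidden-change argument of Garivier and Moulines (2011) to probes that see ahead. Song et al. (2026) study Bayesian bandits in which an action can be informative about future optimal arms.

**Techniques.** The intersection rule behind (1) follows Lepski (1990) and Goldenshluger and Nemirovski (1997). Optimistic planning with updates at doubling counts follows Jaksch et al. (2010). The change-of-measure and $\chi^2$-mixture arguments are standard. The step specific to our upper bound splits the estimation error into a known relative term for each drafter and an unknown additive term common to all drafters. The planner never needs to know the second term.

## Appendix B. Proofs

### B.1 Basic lemmas

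We use the standard facts that $\mathrm{KL}\le\chi^2$, that $d_{TV}\le\sqrt{\mathrm{KL}/2}$, and that $1+\chi^2$ is multiplicative over independent coordinates. Round $t$ starts at state $s_t$ and uses drafter $a_t$.

**Lemma 1.** (a) Among $g$ i.i.d. coordinates, replace the law of a uniformly random one by a law at $\chi^2$-divergence $\chi$ from it. The resulting mixture has $\chi^2$-divergence $\chi/g$ from the original product.

(b) Let $b,b'\in[1/8,1/4]$ and $|b-b'|=\Delta$. Then $\chi^2(\mathrm{Ber}(b')\|\mathrm{Ber}(b))\le10\Delta^2$, and for integers $r\ge0$ and $m\ge1$,

$$\mathrm{KL}\big(\mathrm{Bin}(r,b')*\mathrm{Bin}(m,b)\,\big\|\,\mathrm{Bin}(r+m,b)\big)\le10r^2\Delta^2/m.$$

*Proof.* (a) The likelihood ratio is an average of $g$ independent variables with mean $1$ and variance $\chi$.

(b) The first divergence equals $\Delta^2/(b(1-b))$. For the second, assume $r\ge1$ and split $r+m$ Bernoulli$(b)$ coordinates into $r$ groups of size at least $m/r$. Change one random coordinate in each group to Bernoulli$(b')$. By (a), the KL divergence of the vectors is at most $r\cdot10\Delta^2r/m$. Summing the coordinates cannot increase it. ∎

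**Lemma 2 (Cost of a wrong drafter).** Suppose every $\alpha_{i,l}\le1/4$.

(a) Under any policy, each state $s<B$ is visited with probability at least $3/4$.

(b) There are costs $g_i(s)\ge0$ such that $\mathrm{Reg}=\mathbb E\sum_tg_{a_t}(s_t)$ for every policy. Moreover, $g_i(s)\ge\Delta/5$ whenever $s\le B-2$ and some drafter $k$ satisfies $\alpha_{k,s+1}\ge\alpha_{i,s+1}+\Delta$ and $\alpha_{k,l}\ge\alpha_{i,l}-\Delta$ for all $l$.

*Proof.* (a) A state $s\ge1$ is skipped only if position $s$ is tested and accepted. Each position is tested at most once.

(b) Put $d(s)=V(s)-V(s+1)$, with $V(s)=0$ for $s\ge B$, and

$$W_i(s)=\sum_{j=1}^{\min(N,B-s)}d(s+j)\prod_{h=1}^j\alpha_{i,s+h}.$$

After a round with drafter $i$ at state $s$, the expected value of $V$ is $V(s+1)-W_i(s)$. The Bellman equation gives $d(s)=1-\max_iW_i(s)$ for $s<B$. By backward induction, $0\le W_i(s)\le1/3$ and $2/3\le d(s)\le1$ for these states.

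Set $g_i(s)=\max_kW_k(s)-W_i(s)$. Telescoping $V$ along the run gives the regret identity. In $W_k(s)-W_i(s)$, the term $j=1$ is at least $2\Delta/3$, and each term $j\ge2$ is at least $-(j-1)4^{-(j-1)}\Delta$. The sum is at least $(2/3-4/9)\Delta\ge\Delta/5$. ∎

### B.2 Proof of Theorem 1

**Construction.** Let $n=\lceil B/L\rceil$ and cut the positions into *cells* of length $2n$, the last possibly truncated. For a parameter $q\ge1$, put

$$\Delta=\min\Big\{\frac18,\sqrt{\frac{K}{640qn}}\Big\}.$$

All alignments are Bernoulli, so they determine the acceptances. An ordinary drafter has mean $1/8$ on the first $n$ positions of a cell and $1/8+\Delta$ on the rest. Independently in each cell, a uniformly random drafter is *special*, and its two means are swapped. There are at most $\lceil B/n\rceil\le L$ segments.

Fix a cell $Q$ and the special drafters of all other cells. Let $P_i$ be the law of the policy's observations and actions when $i$ is special in $Q$, and $P_0$ the law when no drafter is. Suppose that

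$$\sum_{i=1}^K\mathrm{KL}(P_0\|P_i)\le20qn\Delta^2. \tag{3}$$

By Pinsker's and Jensen's inequalities, the average of $d_{TV}(P_0,P_i)$ is then at most $1/8$. For a position $l<B$ in the first half of $Q$, Lemma 2(a) gives

$$\frac1K\sum_iP_i(\text{a round starts at }l-1\text{ with a drafter other than }i)\ge\frac34\Big(1-\frac1K\Big)-\frac18\ge\frac14.$$

Such a round costs at least $\Delta/5$ by Lemma 2(b). Thus, if (3) holds for cells that together contain at least $B/4$ first-half positions $l<B$, then

$$\mathcal R_L\ge\frac{B\Delta}{80}\ge c\min\{B,\sqrt{KLB/q}\}. \tag{4}$$

**Parts (a) and (b).** Suppose the policy sees at most $q$ samples at each position, counted over all drafters. By the chain rule and Lemma 1(b), each sample in $Q$ contributes at most $10\Delta^2$ to the sum in (3). So (3) holds for every cell. There are at least $(B-1)/2\ge B/4$ first-half positions below $B$, and (4) follows.

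Take $q=1$ for (a) and $q=K+1$ for (b). A position is drafted in at most $N$ rounds, so with the full alignment vector we also obtain

$$\mathcal R_L\ge c\min\{B,\sqrt{KLB/N}\}\quad\text{for every policy.} \tag{5}$$

**Part (c).** If $N\le2^{14}$, use (5). Otherwise $n\le2\sqrt N$ and $2n\le N/32$. The cells contained in $[1,3B/4]$ hold at least $(3B/4-2n)/2\ge B/4$ first-half positions. We verify (3) for each such cell $Q$ with $q=300$.

A round reveals its tested alignments and then the sum of the alignments on its untested interval $U$. We apply the chain rule in this order. Tested alignments contribute at most $20n\Delta^2$ in total.

If $U$ contains $Q$ or misses it, the multiset of means on $U$ is the same under $P_0$ and $P_i$, and the sum contributes nothing. In any other round with drafter $i$, the multisets differ in some number $r\le n$ of entries. These entries all equal $b'$ under $P_0$ and $b$ under $P_i$, where $\{b,b'\}=\{1/8,1/8+\Delta\}$. There are two cases.

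*Case $|U|<N/8$.* The round starts before $3B/4$, so it drafts at least $N/4$ positions and advances by more than $N/8$. Its starting state lies in a fixed range of at most $N+2n\le2N$ states. There are at most $17$ such rounds, each contributing at most $10n\Delta^2$.

*Case $|U|\ge N/8$.* The interval $U$ contains at least $|U|/(2n)-2$ whole cells, none of which is $Q$. These supply at least $|U|/2-2n\ge N/32$ entries of mean $b$ under both laws. By Lemma 1(b) and data processing, the round contributes at most $320n^2\Delta^2/N\le1280\Delta^2$. Either its rejected position or its last position $s+N$ lies in $Q$, so there are at most $4n$ such rounds.

The total is at most $(20+170+5120)n\Delta^2$, which proves (3) with $q=300$. Now (4) gives the claim. ∎

### B.3 Proof of Theorem 2: lower bound

We have

$$\Psi\le\min\{B,\sqrt{KLB/N}\}+\min\{B,\sqrt{KLB},KB/N\}.$$

Given (5), it remains to prove

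$$\mathcal R_L\ge c\min\{B,\sqrt{KLB},KB/N\}. \tag{6}$$

**Construction.** Let $J=\max\{1,\lfloor\min(L/2,B/(3N))\rfloor\}$ and $n=\lfloor B/(3J)\rfloor\ge1$. If $J\ge2$, then $n\ge N$. Cut the positions into $J$ phases of length $3n$, appending any remainder to the last.

Alignments are deterministic. Drafter 1 always has alignment $1/8$, and the others have $0$ by default. Independently for each phase, with first position $b+1$, keep the default with probability $1/2$. Otherwise choose $i\in\{2,\dots,K\}$ and $u\in\{b+n,\dots,b+2n-1\}$ uniformly, and give drafter $i$ alignment $1/4$ from position $u+1$ to the end of the phase. There are at most $2J\le L$ segments.

**Cost of one phase.** Put $x=\min\{n,\sqrt{Kn},Kn/N\}$ and $w=\lceil x\rceil\le n$. Fix the other phases. Couple the runs for all choices in this phase by using the same policy seed and the same uniform variables for acceptance.

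In the default run, let $Z$ count the rounds that start in $[b,b+3n-2]$ and use a drafter other than 1. Each costs at least $1/40$, by Lemma 2(b) with $\Delta=1/8$.

Call $(i,u)$ *probed* if the default run uses drafter $i$ at a state in $[u-N+1,u+w-1]$. Such states lie in $[b,b+3n-2]$, because $n\ge N$ or $b=0$. One round probes at most $N+w$ of the $(K-1)n$ pairs.

If $(i,u)$ is not probed, its run agrees with the default run in all rounds that start before $u+w$. Each round starting in $[u,u+w-1]$ then avoids drafter $i$ and costs at least $1/40$. Indeed, Lemma 2(b) applies with $k=i$ if the round uses drafter 1, and with $k=1$ otherwise. By Lemma 2(a), the expected cost averaged over $(i,u)$ is at least

$$\frac w{40}\Big(\frac34-\frac{(N+w)\,\mathbb EZ}{(K-1)n}\Big).$$

Either this is at least $w/80$, or

$$\mathbb EZ\ge\frac{(K-1)n}{4(N+w)}\ge\frac{Kn}{8(2N+x)}\ge\frac x{24},$$

where the last step uses $Nx\le Kn$ and $x^2\le Kn$. In both cases the phase has expected cost at least $x/1920$.

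**Summing the phases.** Since $Jn\ge B/6$ and $J\ge\min\{L/4,B/(6N)\}$,

$$Jx\ge c\min\{B,\ \sqrt{KLB},\ B\sqrt{K/N},\ KB/N\}.$$

The third entry is the geometric mean of the first and fourth, so it can be dropped. This proves (6). ∎

### B.4 Regret of PreviewSD

**Proposition 1.** Under Assumption 1, for every $L\ge1$ and $\lambda\ge1$, PreviewSD$(\lambda)$ satisfies

$$\mathcal R_L\le CH_N\Big(\lambda KM+\frac{\Lambda(L+M)}\lambda\Big).$$

We first prove one lemma about planning and one about estimation.

**Lemma 3 (Planning).** The recursion (2) has the following properties.

(a) $D(s)\le F_i(s)\le1+D(s)$, and $F_i(l-1)\le1+D(l)$.

(b) For $s\le u\le v$, we have $0\le D_e(s,v)-D_e(s,u)-D_e(u,v)\le1$.

(c) If $e'_{i,l}\le e_{i,l}+\delta_l$ for all $i,l$, with $\delta_l\ge0$, then $D_{e'}(s,v)\le D_e(s,v)+\sum_{s<l\le v}\delta_l$.

(d) $D_\varepsilon(0,B)\le V(0)$.

*Proof.* (a) Use backward induction. The value $F_i(l-1)$ is a convex combination of numbers in $[D(l),1+D(l)]$. Hence $D(l-1)\ge D(l)$ and $F_i(l-1)\le1+D(l)\le1+D(l-1)$.

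(b) The map from $(F_i(l))_i$ to $(F_i(l-1))_i$ is monotone and commutes with adding a constant. By (a), every $F_i(u)$ lies between $D_e(u,v)$ and $D_e(u,v)+1$. Compare with the recursion started from zero at $u$.

(c) Write $F'$ for the values under $e'$, and suppose $F'_i(l)\le F_i(l)+E$ for all $i$. By (a),

$$F'_i(l-1)\le E+F_i(l)+e'_{i,l}\,(1+D(l)-F_i(l))\le E+F_i(l-1)+\delta_l.$$

The claim follows by induction.

(d) Take $e=\varepsilon$ and $v=B$, and set $D(B+1)=0$. Unroll $F_i(s)$ up to $m=\min(s+N,B)$. A first rejection at $l$ contributes $1+D(l)$. Full acceptance contributes $F_i(m)\le1+D(m+1)$. Hence $D(s)\le1+\mathbb E[D(\text{next state})]$ for every drafter, and backward induction gives $D\le V$. ∎

Let $h_l$ be the number of positions from $l$ to the end of its segment or window, whichever comes first, counting $l$ itself. Put $\eta_l=\Lambda/(\lambda h_l)$. Segments and windows cut $[B]$ into at most $L+M$ pieces of length at most $N$, so

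$$\sum_l\eta_l\le\Lambda(L+M)H_N/\lambda. \tag{7}$$

**Lemma 4 (Estimation).** With probability at least $1-1/B$, every table computed by the algorithm satisfies

$$(1-4\theta_i)\,\varepsilon_{i,l}-2\eta_l\le e_{i,l}\le\varepsilon_{i,l}+2\eta_l.$$

*Proof.* The claim is immediate if $\theta_i=1$. For each $i$, $l$ and $k\le N$, draw in advance the alignment at position $l$ for the $k$-th use of drafter $i$ in the window of $l$. At any position beyond the current state, the algorithm holds exactly the first $k_i$ of these draws.

If $Y\in[0,1]$ has mean $\varepsilon$ and $|z|\le1$, then $\mathbb Ee^{zY}\le e^{\varepsilon(z+z^2)}$. Apply Markov's inequality with $z=\pm\theta$. For an average $\bar Y$ of $m$ independent copies, this gives

$$\mathbb P\big(|\bar Y-\varepsilon|>\theta\varepsilon+\Lambda/(\theta m)\big)\le2e^{-\Lambda}.$$

Use this with $m=kh$ and $\theta=\lambda/k$, for all $i$, $l$, $\lambda<k\le N$ and $h\le h_l$. Except with probability $2KBN^2e^{-\Lambda}\le1/B$, the value $\varepsilon=\varepsilon_{i,l}$ always lies in $I_1\cap\dots\cap I_{h_l}$.

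On this event both $\hat x$ and $\varepsilon$ lie in $I_{h_l}$, so $|\hat x-\varepsilon|\le\theta_i(\hat x+\varepsilon)+2\eta_l$. Rearranging and using (1) gives

$$\Big(\frac{1-\theta_i}{1+\theta_i}\Big)^2\varepsilon-2\eta_l\le e_{i,l}\le\varepsilon+2\eta_l.$$

The squared factor is at least $1-4\theta_i$. ∎

**Proof of Proposition 1.** An *epoch* consists of the rounds that use one computed table. Each window has at most $1+K(1+\log_2N)$ epochs. Let $\xi$ be the indicator that the event of Lemma 4 fails.

*One epoch.* Suppose the epoch starts at state $u$ in a window ending at $v$. Let $u'$ be the smaller of $v$ and the state after its last round. Every draft in the window reaches $v$, so each $l\in(u,u']$ is tested exactly once in the epoch. Let $i_l$ be the drafter that tests it, and let $\rho_l$ indicate a rejection there. Abbreviate

$$e_l=e_{i_l,l},\qquad \varepsilon_l=\varepsilon_{i_l,l},\qquad \vartheta_l=\theta_{i_l},\qquad \omega_l=1+D(l)-F_{i_l}(l).$$

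By Lemma 3(a), $\omega_l\in[0,1]$.

Set $\Phi_u=D(u)$. For $l>u$, set $\Phi_l=D(l)$ if $\rho_l=1$, and $\Phi_l=F_{i_l}(l)$ otherwise. The algorithm selects a minimizer at the start of each round, so $\Phi_{l-1}=F_{i_l}(l-1)$. By (2),

$$\rho_l+\Phi_l-\Phi_{l-1}=(\rho_l-e_l)\,\omega_l.$$

Either $\rho_{u'}=1$ or $u'=v$, so $\Phi_{u'}=D(u')$. Summing and applying Lemma 3(b) gives

$$\sum_{u<l\le u'}\rho_l\le D_e(u,u')+1+\sum_{u<l\le u'}(\rho_l-e_l)\,\omega_l.$$

Lemma 4 gives $e_{i,l}\le\varepsilon_{i,l}+2\eta_l+\xi$ for every $i$, and $\varepsilon_l-e_l\le4\vartheta_l\varepsilon_l+2\eta_l+\xi$. With Lemma 3(c), we obtain

$$\sum_{u<l\le u'}\rho_l\le D_\varepsilon(u,u')+1+\sum_{u<l\le u'}\big[(\rho_l-\varepsilon_l)\omega_l+4\vartheta_l\varepsilon_l+4\eta_l+2\xi\big]. \tag{8}$$

*Summing the epochs.* The intervals $(u,u']$ are disjoint. By Lemma 3(b), Lemma 3(d) and $D\ge0$, their terms $D_\varepsilon(u,u')$ sum to at most $V(0)$ on every sample path. Each round, except possibly the last of its window, contains one of the counted rejections. Hence $\tau\le M+\sum\rho_l$.

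Expose the randomness by round, and within a round by position. Whether a round tests and counts $l$ is determined before its draw at $l$, and so are $i_l$, $\omega_l$ and $\vartheta_l$. The conditional mean of $\rho_l$ is $\varepsilon_l$. Therefore

$$\mathbb E\sum(\rho_l-\varepsilon_l)\omega_l=0,\qquad \mathbb E\sum\vartheta_l\varepsilon_l=\mathbb E\sum\vartheta_l\rho_l.$$

At the $j$-th use of drafter $i$ in a window, $\theta_i\le2\lambda/j$. This is clear for $j=1$. For $j\ge2$, the table in force was computed when $k_i\ge j/2$. Each round has at most one rejection, so $\sum\vartheta_l\rho_l\le2\lambda KMH_N$.

Take expectations in (8), and use (7) and $\mathbb E\xi\le1/B$. This yields

$$\mathrm{Reg}\le M\big(2+K(1+\log_2N)\big)+8\lambda KMH_N+\frac{4\Lambda(L+M)H_N}\lambda+2.\qquad∎$$

### B.5 Proof of Theorem 2: upper bound

**Proposition 2.** Under Assumption 1, a polynomial-time policy that knows $L$ and observes only $N_{acc}$ satisfies

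$$\mathcal R_L\le CH_N\big(LN+\sqrt{KLB\ln(KB)}\big).$$

*Proof.* We reduce the problem to a switching bandit and then apply EXP3.S.

*Reduction.* Call a round at state $s$ *interior* if positions $s+1$ and $s+N$ lie in one segment. At most $L(N-1)$ rounds are not interior. In an interior round whose drafter has mean alignment $\alpha$,

$$\mathbb E[N_{acc}+1]=m(\alpha):=\sum_{j=0}^N\alpha^j,\qquad \mathbb E[H_{N_{acc}}]=\phi(\alpha):=\sum_{j=1}^N\frac{\alpha^j}j.$$

Comparing coefficients shows that $m'\le\phi'm$ on $[0,1]$. So for $\alpha\le\alpha^*$,

$$1-\frac{m(\alpha)}{m(\alpha^*)}\le\ln\frac{m(\alpha^*)}{m(\alpha)}\le\phi(\alpha^*)-\phi(\alpha). \tag{9}$$

Consider a segment of length $n$ with best mean $\alpha^*$, and let $\alpha_t$ be the mean of the drafter used in round $t$. Under any policy, the interior rounds of the segment advance the state by between $n-2N$ and $n+1$ in total. Thus $n-2N\le\mathbb E\sum m(\alpha_t)\le n+1$, where the sum is over these rounds.

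It follows that the optimal policy uses at least $(n-2N)/m(\alpha^*)$ of them in expectation. Any policy uses at most $(n+1)/m(\alpha^*)+\mathbb E\sum(1-m(\alpha_t)/m(\alpha^*))$. Summing over segments and using (9),

$$\mathrm{Reg}\le3LN+\mathbb E\sum_{t\text{ interior}}\big(\phi(\alpha^*_t)-\phi(\alpha_t)\big), \tag{10}$$

where $\alpha_t^*$ is the best mean in the segment of round $t$.

*EXP3.S.* Let $A=L\ln(KB)+1$ and $\gamma=\sqrt{2A/(KB)}$. Start with uniform $p_1$ and draw $a_t\sim p_t$. With the loss $y_t=1-H_{N_{acc}}/H_N\in[0,1]$, update

$$z_t(i)=\frac{y_t\,\mathbb 1[a_t=i]}{p_t(i)},\qquad \tilde p_t(i)\propto p_t(i)e^{-\gamma z_t(i)},\qquad p_{t+1}=\Big(1-\frac1B\Big)\tilde p_t+\frac1{KB}.$$

Fix a best drafter for each segment, and let $i_t^*$ be the one for the segment containing $s_t+1$. It is determined before round $t$ and changes at most $L-1$ times. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

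$$\gamma\big(\langle p_t,z_t\rangle-z_t(i^*_t)\big)\le\ln\frac{\tilde p_t(i^*_t)}{p_t(i^*_t)}+\frac{\gamma^2}2\langle p_t,z_t^2\rangle.$$

There are at most $B$ rounds, so the logarithms telescope to at most

$$\ln K+(L-1)\ln(KB)+(B-1)\ln\frac B{B-1}\le A.$$

Let $\mu_t(i)$ be the expected loss of drafter $i$ at state $s_t$. Given the past, $z_t(i)$ has mean $\mu_t(i)$, and $\langle p_t,z_t^2\rangle$ has mean at most $K$. Hence

$$\mathbb E\sum_t\big(\mu_t(a_t)-\mu_t(i^*_t)\big)\le\frac A\gamma+\frac{\gamma KB}2=\sqrt{2AKB}.$$

Removing the non-interior rounds changes this sum by at most $LN$. The expectation in (10) is therefore at most $H_N(\sqrt{2AKB}+LN)$. ∎

**Completing the proof.** Every policy has regret at most $B$. If $\sqrt{KLB}\le KB/N$, then $LN\le\sqrt{KLB}$, and Proposition 2 gives the claim.

Otherwise $KB/N+\sqrt{KLB/N}\le2\sqrt{KLB}$, so it suffices to attain the third entry of $\Psi$. Apply Proposition 1 with

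$$\lambda=\max\Big\{1,\sqrt{\frac{\Lambda(L+M)}{KM}}\Big\}.$$

Since $M\le2B/N$, the regret is at most $CH_N\sqrt\Lambda\,\big(KB/N+\sqrt{KLB/N}\big)$. ∎

### B.6 Proof of Theorem 3

Let $r=1+\mathcal R_1(\pi)$ and $\Delta=c_0/r$, where $c_0\le1/16$ is a small universal constant. Put $J=\lfloor(L-1)/2\rfloor\ge L/4$ and $n=\lfloor(B-1)/J\rfloor$. Then $n\ge J$ and $Jn\ge B/4$.

**Construction.** In the stationary instance $P_0$, drafter 1 has Bernoulli$(1/8+\Delta)$ alignments and drafter 2 has Bernoulli$(1/8)$ alignments. For the alternative, cut $[Jn]$ into $J$ blocks of length $n$. Independently mark one uniformly random position in each block, and raise the mean of drafter 2 there to $1/8+2\Delta$. This creates at most $2J+1\le L$ segments.

**Behavior on the stationary instance.** Let $Z$ count the uses of drafter 2 at states at most $B-2$. Lemma 2(b) gives

$$\mathbb E_0Z\le5\mathcal R_1/\Delta=5r\mathcal R_1/c_0.$$

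If $\mathbb E_0Z>Jn/16$, then $r\mathcal R_L\ge r\mathcal R_1\ge c_0B/320$, and we are done. Assume otherwise, and set $k=\lceil80r/\Delta\rceil$. By Markov's inequality, $P_0(Z>k)\le1/16$.

For $l\le Jn$, let $G_l$ be the event that a round starts at state $l-1$ with drafter 1, after at most $k$ uses of drafter 2. By Lemma 2(a),

$$\frac1{Jn}\sum_{l\le Jn}P_0(G_l)\ge\frac34-\frac{\mathbb E_0Z}{Jn}-P_0(Z>k)\ge\frac58.$$

**Change of measure.** Draw in advance, at every position, the alignments for the first $k$ uses of drafter 2. The event $G_l$ depends only on this array, the draws of drafter 1 and the policy seed.

By Lemma 1(b), marking a position changes its $k$ draws by a $\chi^2$-divergence $\chi\le e^{40k\Delta^2}-1$, and $k\Delta^2\le81c_0$. Condition on $l$ being marked. By Lemma 1(a), the $\chi^2$-divergence of the whole array from its law under $P_0$ is

$$(1+\chi)(1+\chi/n)^{J-1}-1\le e^{2\chi}-1.$$

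For small enough $c_0$, the total variation distance is therefore at most $1/8$.

Each position is marked with probability $1/n$. So under the alternative, the expected number of marked positions $l$ at which $G_l$ occurs is at least $J(5/8-1/8)=J/2$. Each costs at least $\Delta/5$ by Lemma 2(b). Hence

$$\mathcal R_L\ge\frac{J\Delta}{10}\ge\frac{c_0L}{40r}.\qquad∎$$
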